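\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A\ignorespaces}
\newcommand{\aref}[1]{A\ref{#1}}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\lambdamin}{\lambda_{\mathrm{min}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Global rates for Riemannian trust regions\\ from a one-step argument}
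\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boumal, Absil and Cartis proved that the Riemannian trust-region method (RTR)
needs $\calO(1/\varepsilon^2)$ iterations to reach an $\varepsilon$-approximate
critical point, and $\calO(1/\varepsilon^3)$ to reach an
$\varepsilon$-approximate second-order critical point. We give a short proof of
their theorem by a single induction: the iteration bound, evaluated at the
current point and radius, loses at least one unit per iteration and never
becomes negative. Successful and unsuccessful steps need not be counted, and one
argument covers both rates. The resulting bounds have smaller constants, do not
depend on the acceptance threshold, and extend to all tolerances.
\end{abstract}

\section{Introduction}

Let $f$ be a smooth, possibly nonconvex function on a Riemannian manifold
$\calM$, and consider the problem
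\begin{align}
	\min_{x\in\calM}\ f(x). \tag{P}\label{eq:P}
\end{align}
At a local minimizer, the Riemannian gradient vanishes and the Riemannian
Hessian is positive semidefinite. Solving~\eqref{eq:P} globally is intractable
in general, so a realistic goal is to meet these two conditions up to given
tolerances:
\begin{align}
	\|\grad f(x)\|\le\varepsilon_g \qquad\textrm{and}\qquad
	\Hess f(x)\succeq-\varepsilon_H\Id. \label{eq:goal}
\end{align}
The main theorem of \citet[Thm.~12]{BAC} bounds explicitly the number of
iterations that the RTR method of \citet{ABG} spends on this task, from any
starting point.\footnote{Item numbers in \citep{BAC} refer to the arXiv version.}

Their proof rests on three lemmas. The first keeps the trust-region radius away
from zero. The second bounds the number of successful steps, separately for each
order of optimality. The third compares that number with the total number of
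steps. The lemmas are then combined, once for each order. In this paper, we
replace this construction with one statement about one iteration.

\subsection*{Main results}

Let $f^*$ be a lower bound on $f$, and let $x_k$ and $\Delta_k$ be the iterates
and radii of RTR. For explicit constants $\delta,\mu>0$, we show that the method
stops within $\Phi_0$ iterations, where
\begin{align}
	\Phi_k=\frac{4\,(f(x_k)-f^*)}{\mu}+\log_4\frac{\Delta_k}{\delta}.
	\label{eq:Phi}
\end{align}

\paragraph{About the proof} (See Lemma~\ref{lem:step}.)
An iteration that shrinks the radius takes one unit off the second term of
$\Phi_k$. Any other iteration takes at least one unit off the first term, and at
least three if it enlarges the radius, which adds back at most half a unit. The
radius shrinks only when it exceeds $4\delta$, so $\Phi_k$ stays nonnegative.
The proof uses no outside result.

\paragraph{About the bounds} (See Theorem~\ref{thm:main} and
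Corollary~\ref{cor:BAC}.)
Both bounds of \citet{BAC} follow by substitution, with their factor
$3/(2\rho')>6$ lowered to~$4$. Here $\rho'$ is the threshold for accepting a
step, which may now be zero. One of their three restrictions on the tolerances
is superfluous. The other two serve only to simplify $\delta$ and $\mu$.

\subsection*{Related work}

Counting successful and unsuccessful steps is the standard route to trust-region
complexity. It is used in $\reals^n$ by \citet{GST} and \citet{CGT12}, in the
books of \citet[\S2.3]{CGT22} and \citet[\S6.4]{Boumal}, and recently by
\citet{Sirotenko}. From that route we keep one classical estimate, which we
prove again: a poor model prediction requires a large radius~\citep{CGT00}.
\citet{CLR} obtain concise counting proofs by changing the algorithm, so that
the radius is tied to the gradient norm or to the least eigenvalue of the
Hessian.

The closest work is that of \citet[\S4]{CS}. Building on \citet{BCMS}, they
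analyze deterministic methods through a quantity that decreases at every
iteration, and we owe them this viewpoint. For trust regions they use
$\nu(f(x_k)-f^*)+(1-\nu)\Delta_k^q$, with $q=2$ or $q=3$ according to the order
of optimality. Enlarging the radius must then be paid for by a cost decrease of
order $\Delta_k^q$. They arrange this by adding a condition to the acceptance
test and tuning $\nu$, and they take the lower bound on the radius as a separate
input. The final bound contains a power of $\Delta_0/\delta$ where the theorem
of \citet{BAC} has a logarithm. \citet[\S7]{RB} extend this framework to a zero
acceptance threshold and apply it to radius rules tied to the gradient norm.
In~\eqref{eq:Phi}, doubling the radius costs the same at every scale. This
removes the added condition, the tuning and the dependence on the order.

Logarithms of step sizes have served similar purposes for other algorithms.
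\citet{Nesterov} telescopes them to count backtracking trials. They also appear
in potentials for line search on strongly convex functions~\citep[\S4.4]{CS} and
for an evolution strategy~\citep{AAG}. Splitting cases at the ratio $1/4$ rather
than at $\rho'$ is familiar from convergence proofs without rates
\citep[Thm.~4.5]{NW}. Our contribution is the choice~\eqref{eq:Phi} and the proof
it yields for the unmodified method.

\section{Riemannian trust-region methods}

A retraction provides smooth maps $\Retr_x\colon\T_x\calM\to\calM$ such that
$\Retr_x(0)=x$ and $\mathrm{D}\Retr_x(0)=\Id$. At the iterate $x_k$, RTR compares
the pullback $\hat f_k=f\circ\Retr_{x_k}$, which need only be defined on the ball
of radius $\Delta_k$, with the model
\begin{align*}
	\hat m_k(\eta)=f(x_k)+\inner{\eta}{\grad f(x_k)}+\tfrac12\inner{\eta}{H_k[\eta]}.
\end{align*}
The map $H_k\colon\T_{x_k}\calM\to\T_{x_k}\calM$ is supplied by the user.
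Algorithm~\ref{algo:RTR} is Algorithm~3 of \citet{BAC}, except that we also
permit $\rho'=0$ and $\varepsilon_g=\infty$. All its radii lie in
$(0,\bar\Delta]$.

\begin{algorithm}[ht]
\caption{RTR with first- and second-order steps}\label{algo:RTR}
\begin{algorithmic}[1]
	\State \textbf{Given:} $x_0\in\calM$; $0<\Delta_0\le\bar\Delta$;
	$0\le\rho'<1/4$; $\varepsilon_g,\varepsilon_H\in(0,\infty]$, not both infinite
	\For{$k=0,1,2,\ldots$}
	\If{$\|\grad f(x_k)\|>\varepsilon_g$}
	\State Choose a \emph{first-order step} $\eta_k\in\T_{x_k}\calM$ with $\|\eta_k\|\le\Delta_k$
	\ElsIf{$\varepsilon_H<\infty$ and $\lambdamin(H_k)<-\varepsilon_H$}
	\State Choose a \emph{second-order step} $\eta_k\in\T_{x_k}\calM$ with $\|\eta_k\|\le\Delta_k$
	\Else
	\State \Return $x_k$
	\EndIf
	\State $p_k=f(x_k)-\hat m_k(\eta_k)$ and $\rho_k=\big(f(x_k)-\hat f_k(\eta_k)\big)/p_k$
	\State $x_{k+1}=\Retr_{x_k}(\eta_k)$ if $\rho_k>\rho'$, and $x_{k+1}=x_k$ otherwise
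	\State $\Delta_{k+1}=\begin{cases}
		\Delta_k/4 & \textrm{if } \rho_k<1/4,\\
		\min(2\Delta_k,\bar\Delta) & \textrm{if } \rho_k>3/4 \textrm{ and } \|\eta_k\|=\Delta_k,\\
		\Delta_k & \textrm{otherwise}
	\end{cases}$
	\EndFor
\end{algorithmic}
\end{algorithm}

The seven assumptions below follow, in order, from assumptions A1 and A4--A9 of
\citet{BAC}. Where they impose an inequality on a whole ball, we ask for it only
at the trial step $\eta_k$. The constants $L_g,L_H,c_0,c_1\ge0$ and $c_2,c_3>0$
do not depend on $k$. A positive number divided by zero is read as $\infty$.

\subsection{Regularity assumptions}

\begin{assumption}[Lower bound]\label{a:low}
	The cost satisfies $f\ge f^*$ on $\calM$ for some real $f^*$.
\end{assumption}
\begin{assumption}[Lipschitz-type gradient]\label{a:Lg}
	First-order steps satisfy
	\begin{align*}
		\big|\hat f_k(\eta_k)-f(x_k)-\inner{\eta_k}{\grad f(x_k)}\big|
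		\le\frac{L_g}{2}\|\eta_k\|^2.
	\end{align*}
\end{assumption}
\begin{assumption}[Lipschitz-type Hessian]\label{a:LH}
	Second-order steps satisfy
	\begin{align*}
		\Big|\hat f_k(\eta_k)-f(x_k)-\inner{\eta_k}{\grad f(x_k)}
		-\tfrac12\inner{\eta_k}{\nabla^2\hat f_k(0)[\eta_k]}\Big|
		\le\frac{L_H}{6}\|\eta_k\|^3.
	\end{align*}
\end{assumption}

\subsection{Assumptions about the models}

\begin{assumption}\label{a:c0}
	First-order steps satisfy
	$|\inner{\eta_k}{H_k[\eta_k]}|\le c_0\|\eta_k\|^2$.\footnote{In
	\citep[A6]{BAC}, $H_k$ is positively homogeneous and $\|H_k\|\le c_0$. The
	formula printed there for $\|H_k\|$ omits an absolute value. Their Lemma~14
	uses it, and Appendix~\ref{apdx:abs} shows that the theorem needs it.}
\end{assumption}
\begin{assumption}\label{a:c1}
	The map $H_k$ is linear and symmetric whenever $\varepsilon_H<\infty$ and
	$\|\grad f(x_k)\|\le\varepsilon_g$. Second-order steps satisfy
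	\begin{align*}
		\big|\inner{\eta_k}{(\nabla^2\hat f_k(0)-H_k)[\eta_k]}\big|
		\le\frac{c_1\Delta_k}{3}\|\eta_k\|^2.
	\end{align*}
\end{assumption}

\subsection{Assumptions about the predicted decrease}

The last two assumptions concern $p_k$, the decrease predicted by the model. They
are patterned on Cauchy steps and eigensteps, for which $c_2=c_3=1/2$.

\begin{assumption}\label{a:c2}
	First-order steps satisfy
	$p_k\ge c_2\min(\Delta_k,\varepsilon_g/c_0)\,\varepsilon_g$.
\end{assumption}
\begin{assumption}\label{a:c3}
	Second-order steps satisfy $p_k\ge c_3\Delta_k^2\varepsilon_H$.
\end{assumption}

\subsection{Main results and proofs for RTR}

As in \citep{BAC}, let
\begin{align*}
	\lambda_g=\frac14\min\left(\frac1{c_0},\frac{c_2}{L_g+c_0}\right)
	\qquad\textrm{and}\qquad
	\lambda_H=\frac34\,\frac{c_3}{L_H+c_1}.
\end{align*}
The constants in~\eqref{eq:Phi} are
\begin{align}
	\delta=\min(\Delta_0,\ \lambda_g\varepsilon_g,\ \lambda_H\varepsilon_H)
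	\qquad\textrm{and}\qquad
	\mu=\min(c_2\delta\varepsilon_g,\ c_3\delta^2\varepsilon_H).
	\label{eq:deltamu}
\end{align}
If a tolerance is infinite, no step of the corresponding order occurs. The
assumptions on such steps are then void, and the terms containing that tolerance
drop out of~\eqref{eq:deltamu}.

\begin{theorem}\label{thm:main}
	Under \aref{a:low}--\aref{a:c3}, Algorithm~\ref{algo:RTR} never increases $f$,
	and it returns an iterate $x_N$ with
	\begin{align*}
		N\le\frac{4\,(f(x_0)-f^*)}{\mu}+\log_4\frac{\Delta_0}{\delta}.
	\end{align*}
\end{theorem}

\begin{corollary}\label{cor:BAC}
	Assume \aref{a:low}, \aref{a:Lg}, \aref{a:c0}, \aref{a:c2}, and let
	$\varepsilon_g\le\Delta_0/\lambda_g$. Then some iterate $x_{N_1}$ has
	$\|\grad f(x_{N_1})\|\le\varepsilon_g$ and $f(x_{N_1})\le f(x_0)$, where
	\begin{align}
		N_1\le4\,\frac{f(x_0)-f^*}{c_2\lambda_g\varepsilon_g^2}
		+\frac12\log_2\frac{\Delta_0}{\lambda_g\varepsilon_g}. \label{eq:N1}
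	\end{align}
	Assume also \aref{a:LH}, \aref{a:c1}, \aref{a:c3}, and let
	$\varepsilon_H\le c_2/(c_3\lambda_g)$. Write $(\lambda,\varepsilon)$ for
	whichever of $(\lambda_g,\varepsilon_g)$ and $(\lambda_H,\varepsilon_H)$ has
	the smaller product. Then some iterate $x_{N_2}$ has
	$\|\grad f(x_{N_2})\|\le\varepsilon_g$,
	$\lambdamin(H_{N_2})\ge-\varepsilon_H$ and $f(x_{N_2})\le f(x_{N_1})$, where
	\begin{align}
		N_1\le N_2\le4\,\frac{f(x_0)-f^*}{c_3\lambda^2\varepsilon^2\varepsilon_H}
		+\frac12\log_2\frac{\Delta_0}{\lambda\varepsilon}. \label{eq:N2}
	\end{align}
\end{corollary}

\begin{remark}
	Corollary~\ref{cor:BAC} contains Theorem~12 of \citet{BAC}. That theorem is
	the same statement with the larger factor $3/(2\rho')$ in place of $4$, under
	the further hypotheses $\rho'>0$ and
	$\varepsilon_g\le c_2\lambda_H/(c_3\lambda_g^2)$.
\end{remark}

Both results come from the following property of $\Phi_k$, defined
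in~\eqref{eq:Phi}.

\begin{lemma}\label{lem:step}
	Under \aref{a:low}--\aref{a:c3}, if $\Delta_k\ge\delta$ and $x_k$ is not
	returned, then
	\begin{align*}
		f(x_{k+1})\le f(x_k),\qquad \Delta_{k+1}\ge\delta
		\qquad\textrm{and}\qquad \Phi_{k+1}\le\Phi_k-1.
	\end{align*}
\end{lemma}
\begin{proof}
	Both $\Delta_k$ and $\varepsilon_g/c_0$ are at least $\delta$, so \aref{a:c2}
	and \aref{a:c3} give $p_k\ge\mu>0$. An accepted step has $\rho_k>0$ and lowers
	$f$ by $\rho_kp_k\ge\rho_k\mu$. A rejected step leaves $f$ unchanged.

	Suppose $\rho_k\ge1/4$. The step is accepted, so the first term of $\Phi_k$
	drops by at least $4\rho_k\ge1$. If the radius is unchanged, we are done.
	Otherwise $\rho_k>3/4$ and $\Delta_k\le\Delta_{k+1}\le2\Delta_k$, so $\Phi_k$
	drops by at least $3-\log_42>1$.

	Suppose $\rho_k<1/4$. The radius is divided by $4$, so $\Phi_k$ drops by at
	least $1$, and it remains to check that $\Delta_k\ge4\delta$. The model error
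	$\hat f_k(\eta_k)-\hat m_k(\eta_k)$ equals $(1-\rho_k)p_k$, so $p_k$ is less
	than twice this error. As $\|\eta_k\|\le\Delta_k$, we get for a first- or
	second-order step, respectively,
	\begin{align*}
		c_2\min(\Delta_k,\varepsilon_g/c_0)\,\varepsilon_g
		&\le p_k<(L_g+c_0)\Delta_k^2
		&&\textrm{by \aref{a:c2}, \aref{a:Lg}, \aref{a:c0},}\\
		c_3\Delta_k^2\varepsilon_H
		&\le p_k<\tfrac13(L_H+c_1)\Delta_k^3
		&&\textrm{by \aref{a:c3}, \aref{a:LH}, \aref{a:c1}.}
	\end{align*}
	The first line forces $\Delta_k>\varepsilon_g/c_0$ or
	$\Delta_k>c_2\varepsilon_g/(L_g+c_0)$, that is,
	$\Delta_k>4\lambda_g\varepsilon_g$. The second forces
	$\Delta_k>4\lambda_H\varepsilon_H$. Either way, $\Delta_k>4\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Since $\Delta_0\ge\delta$, Lemma~\ref{lem:step} applies inductively to every
	step taken. Thus $f$ never increases, and each index $N$ that the algorithm
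	reaches satisfies $\Delta_N\ge\delta$ and $\Phi_N\le\Phi_0-N$. Both terms of
	$\Phi_N$ are nonnegative, so $N\le\Phi_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BAC}]
	Let $N_1$ be the first index with $\|\grad f(x_{N_1})\|\le\varepsilon_g$. Until
	such an index occurs, the run is also a valid run for $\varepsilon_H=\infty$.
	For that choice, $\delta=\lambda_g\varepsilon_g$ and
	$\mu=c_2\lambda_g\varepsilon_g^2$, so Theorem~\ref{thm:main} shows that $N_1$
	exists and obeys~\eqref{eq:N1}.

	For the given $\varepsilon_H$, we have $\delta=\lambda\varepsilon$ and
	$c_3\delta\varepsilon_H\le c_3\lambda_g\varepsilon_g\varepsilon_H\le
	c_2\varepsilon_g$, so $\mu=c_3\lambda^2\varepsilon^2\varepsilon_H$.
	Theorem~\ref{thm:main} gives~\eqref{eq:N2} for the index $N_2$ of the returned
	point, and $N_1\le N_2$ because $N_1$ is minimal. The inequalities between costs
	hold because $f$ never increases.
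\end{proof}

\subsection{Connecting $H_k$ and the Riemannian Hessian}

The stopping test involves $H_k$, whereas~\eqref{eq:goal} involves $\Hess f$. The
link is standard \citep[\S3.5]{BAC}. Differentiating $f$ twice along
$\gamma(t)=\Retr_{x_k}(t\eta)$ gives
\begin{align*}
	\inner{\eta}{\nabla^2\hat f_k(0)[\eta]}
	=\inner{\eta}{\Hess f(x_k)[\eta]}+\inner{\grad f(x_k)}{\gamma''(0)},
\end{align*}
where $\gamma''$ is the covariant acceleration. A retraction is called second
order if $\gamma''(0)$ always vanishes. In that case, the choice
$H_k=\Hess f(x_k)$ satisfies \aref{a:c1} with $c_1=0$, and the point returned in
Theorem~\ref{thm:main} satisfies~\eqref{eq:goal}.

\section{Example: second-order steps alone}

In their application to semidefinite programming, \citet[\S4 and App.~E]{BAC}
only need a lower bound on the Hessian, so they run RTR with
$\varepsilon_g=\infty$. Theorem~\ref{thm:main} covers this choice as stated. With
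exact pullback Hessians and eigensteps, $c_1=0$ and $c_3=1/2$. If
$\Delta_0\ge3\varepsilon_H/(8L_H)$, then $\delta=3\varepsilon_H/(8L_H)$ and
$\mu=\delta^2\varepsilon_H/2$, so
\begin{align*}
	N\le\frac{512}{9}\,\big(f(x_0)-f^*\big)\frac{L_H^2}{\varepsilon_H^3}
	+\log_4\frac{8L_H\Delta_0}{3\varepsilon_H}.
\end{align*}
The leading constant is below $57$ for every admissible $\rho'$. The constant
reported there is $214$, for $\rho'=1/10$.

\section{Conclusions and perspectives}

Both worst-case rates of RTR follow from tracking the cost together with the
logarithm of the radius. Measured this way, a rejected step is progress too, so
the acceptance threshold plays no role in the bound. The order of a step enters
only through the lower bound on its predicted decrease and the upper bound on
its model error. The exponents are unchanged, as they must be, since they are
sharp already in $\reals^n$~\citep{CGT10,CGT12}. We do not claim that the factor
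$4$ is optimal.

Other adaptive methods, cubic regularization among them, also update a parameter
multiplicatively after a ratio test. It would be natural to see whether their
analyses shorten in the same way.

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2007)]{ABG}
P.-A. Absil, C.~G. Baker, and K.~A. Gallivan.
Trust-region methods on Riemannian manifolds.
\emph{Found. Comput. Math.}, 7(3):303--330, 2007.

\bibitem[Akimoto et~al.(2018)]{AAG}
Y.~Akimoto, A.~Auger, and T.~Glasmachers.
Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES
with 1/5 success rule. In \emph{Proc. GECCO}, 2018. arXiv:1802.03209.

\bibitem[Blanchet et~al.(2019)]{BCMS}
J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg.
Convergence rate analysis of a stochastic trust-region method via
supermartingales. \emph{INFORMS J. Optim.}, 1(2):92--119, 2019.

\bibitem[Boumal(2023)]{Boumal}
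N.~Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}.
Cambridge University Press, 2023.

\bibitem[Boumal et~al.(2019)]{BAC}
N.~Boumal, P.-A. Absil, and C.~Cartis.
Global rates of convergence for nonconvex optimization on manifolds.
\emph{IMA J. Numer. Anal.}, 39(1):1--33, 2019. arXiv:1605.08101.

\bibitem[Cartis et~al.(2010)]{CGT10}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
On the complexity of steepest descent, Newton's and regularized Newton's methods
for nonconvex unconstrained optimization problems.
\emph{SIAM J. Optim.}, 20(6):2833--2852, 2010.

\bibitem[Cartis et~al.(2012)]{CGT12}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
Complexity bounds for second-order optimality in unconstrained optimization.
\emph{J. Complexity}, 28(1):93--108, 2012.

\bibitem[Cartis et~al.(2022)]{CGT22}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}.
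SIAM, 2022.

\bibitem[Conn et~al.(2000)]{CGT00}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Trust-Region Methods}. SIAM, 2000.

\bibitem[Curtis et~al.(2018)]{CLR}
F.~E. Curtis, Z.~Lubberts, and D.~P. Robinson.
Concise complexity analyses for trust region methods.
\emph{Optim. Lett.}, 12(8):1713--1724, 2018.

\bibitem[Curtis and Scheinberg(2020)]{CS}
F.~E. Curtis and K.~Scheinberg.
Adaptive stochastic optimization. arXiv:2001.06699, 2020.

\bibitem[Gratton et~al.(2008)]{GST}
S.~Gratton, A.~Sartenaer, and Ph.~L. Toint.
Recursive trust-region methods for multiscale nonlinear optimization.
\emph{SIAM J. Optim.}, 19(1):414--444, 2008.

\bibitem[Nesterov(2013)]{Nesterov}
Yu.~Nesterov. Gradient methods for minimizing composite functions.
\emph{Math. Program.}, 140(1):125--161, 2013.

\bibitem[Nocedal and Wright(2006)]{NW}
J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}.
Springer, second edition, 2006.

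\bibitem[Rieussec and Bastin(2026)]{RB}
J.~Rieussec and F.~Bastin.
Structural conditions on trust-region radius updates. Part~I: first-order
convergence and complexity. arXiv:2606.30202, 2026.

\bibitem[Sirotenko(2026)]{Sirotenko}
C.~Sirotenko. On the universality of simple trust-region algorithms.
arXiv:2607.19647, 2026.

\end{thebibliography}

\appendix

\section{About the absolute value in the bound on $H_k$}\label{apdx:abs}

An upper bound on $\inner{\eta}{H_k[\eta]}$ alone does not ensure termination.
Take $\calM=\reals$, $\Retr_x(\eta)=x+\eta$ and $f(x)=x^2/2$. Let
$x_0=\Delta_0=\bar\Delta=1$, $\varepsilon_g=1/2$, $\varepsilon_H=\infty$ and
$0<\rho'<1/4$. Choose $\eta_k=-\Delta_k$ and $H_k=-2/(\rho'\Delta_k)$. If
$x_k=1$, the predicted decrease is $p_k=(1+1/\rho')\Delta_k$ and the actual
decrease is $\Delta_k-\Delta_k^2/2$. Hence $\rho_k<\rho'$, every step is
rejected, and the gradient equals $1$ forever.

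Yet \aref{a:low}, \aref{a:Lg} and \aref{a:c2} hold with $f^*=0$ and
$L_g=c_0=c_2=1$. Moreover, $\varepsilon_g\le\Delta_0/\lambda_g=8$, and each $H_k$
is linear with $\inner{\eta}{H_k[\eta]}\le c_0\|\eta\|^2$. The condition
$\|H_k\|\le c_0$ of \citet{BAC} must therefore be read as two-sided, as it is in
their proof and in \aref{a:c0}.

\end{document}
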